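# The Price of the Quadratic Bound: Variational Gaussian Process Classification with a Learned Amplitude and Clean Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process classifiers are often fitted by maximizing the Jaakkola–Jordan bound, equivalently the Pólya-Gamma mean-field objective, over the variational posterior and the kernel hyperparameters. We show that this bound can slow learning by a power of the sample size $n$. We consider zero-mean priors on $[0,1]^D$ with a learned amplitude and lengthscales in a compact range, covariates with a density bounded below on some cube, and nearly optimal stationary points.

For noise-free classes at positive distance and a Matérn-$\nu$ kernel, the mean probability given to the wrong label has exact order $(n\log n)^{-(2\nu+D)/(2\nu+2D)}$. With a fixed number of inducing points, large enough to separate the classes, the order is $(n\log n)^{-1/2}$, also for the squared exponential kernel. In both cases the amplitude and the credible intervals shrink polynomially, and a separable cluster of polynomially many training points can be entirely misclassified. The exact Gaussian ELBO, and every truncation of the bound of Komodromos, Evangelou and Filippi, attain $O(\log n/n)$ without this collapse. A polynomial gap persists for the full Matérn model with $\nu>1$ when the classes meet along a regular boundary and the covariate density is bounded above and below.

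## 1. Introduction

In logistic Gaussian process (GP) classification, labels $y_i\in\{-1,1\}$ are linked to covariates $x_i$ through

$$
p(y_i\mid f)=s(y_if(x_i)),\qquad s(t)=\frac1{1+e^{-t}},\qquad f\sim \mathrm{GP}(0,\sigma^2k).
$$

Variational inference (VI) replaces the posterior by the Gaussian that maximizes the Evidence Lower Bound (ELBO). The same objective is normally used to choose the amplitude $\sigma$, the lengthscales and any inducing points (Hensman et al., 2015).

The ELBO contains Gaussian expectations of $\ell(t)=\log(1+e^{-t})$, which have no closed form. The classical remedy is the quadratic bound of Jaakkola & Jordan (2000), applied to GPs by Gibbs & MacKay (2000). It coincides with mean-field inference after Pólya-Gamma augmentation (Durante & Rigon, 2019; Wenzel et al., 2019), and we call the method VI–PG. Komodromos et al. (2024) proposed instead a sequence of closed-form bounds converging to the exact expectation. Their method is called VI–PER.

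Their GP experiments show a large discrepancy on nearly separable data. On the breast-cancer dataset both methods have an AUC above $0.99$, yet the median credible interval has width $0.44$ under VI–PG and $5.92$ under VI–PER. This raises the question of whether the choice of bound costs only a constant factor, or changes what can be learned from $n$ observations.

It is known that loose bounds bias hyperparameters (Turner & Sahani, 2011; Harvey et al., 2026). Closest to our subject, Nickisch & Rasmussen (2008) found that the quadratic bound deteriorates at large amplitudes, and Marlin et al. (2011) gave an example in which it drives an estimated prior variance to zero. Related failures of data augmentation have been proved for MCMC with imbalanced data (Johndrow et al., 2019) and for high-dimensional probit VI (Fasano et al., 2022). In the other direction, Ghosh et al. (2022) proved near-optimal risk bounds for the quadratic bound in parametric logistic regression. We know of no earlier result separating the learning rates of the two objectives.

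**Contributions:** We derive an identity that holds at every stationary point of VI–PG with a learned amplitude. It forces the fit to report a minimum amount of label noise, whatever the labels are. From it we obtain the learning rates of VI–PG for noise-free labels, and we prove polynomially faster rates for VI–PER at every truncation level (Table 1). For separated classes we also find the rates at which the amplitude and credible intervals of VI–PG collapse, and we show that the loss can extend to classification error.

**Table 1.** *Mean probability of the wrong label,* up to logarithms, under the assumptions of Section 3.

| Classes | Model | VI–PG (upper and lower bound) | VI–PER (upper bound) |
|---|---|---|---|
| Separated | Full Matérn | $n^{-\frac{2\nu+D}{2\nu+2D}}$ | $n^{-1}$ |
| Separated | Sparse | $n^{-1/2}$ | $n^{-1}$ |
| Touching | Full Matérn, $\nu>1$ | $n^{-\frac{2\nu+D}{2\nu+3D}}$ | $n^{-\frac{2\nu+(D-1)}{2\nu+3(D-1)}}$ |

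## 2. Analysis

In this section we put both methods in a common form and state the identity behind our lower bounds.

### 2.1 The Variational Objectives

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for unit vectors $\phi(x)$ in a Hilbert space $\mathcal H$. Under the prior, $f(x)=\sigma W(\phi(x))$, where $W$ is a standard (isonormal) Gaussian process on $\mathcal H$. Let $U$ be the span of the features of the inducing points.

The usual variational family gives $W$ the law $q=N(\mu,\Sigma)$, where $\mu\in U$ and $\Sigma$ is positive definite on $U$ and the identity on $U^\perp$. The mean and variance of $f(x)$ and the divergence from the prior are

$$
\vartheta(x)=\sigma\langle\mu,\phi(x)\rangle,\qquad 
\tau(x)^2=\sigma^2\langle\phi(x),\Sigma\phi(x)\rangle,
$$

$$
\mathrm{KL}(q)=\tfrac12\left(\|\mu\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\right).
$$

Set $\|\vartheta\|=\sigma\|\mu\|$, so that $|\vartheta(x)|\le\|\vartheta\|$. With $u_i=y_i\vartheta(x_i)$ and $\tau_i=\tau(x_i)$, each method minimizes a negative ELBO

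$$
\mathcal L=\sum_{i=1}^n b(u_i,\tau_i)+\mathrm{KL}(q),
$$

where $b(u,\tau)\ge \mathbb E\ell(T)\ge\ell(u)$ for $T\sim N(u,\tau^2)$.

After its local parameters are optimized, VI–PG uses

$$
b_{\rm PG}(u,\tau)=\ell(\xi)+\frac{\xi-u}{2},\qquad \xi=\sqrt{u^2+\tau^2}. \tag{1}
$$

VI–PER at level $l\in\{1,2,\dots,\infty\}$ uses

$$
b_l(u,\tau)=\mathbb E\Big[(-T)_++\sum_{j=1}^{2l-1}\frac{(-1)^{j-1}}{j}e^{-j|T|}\Big]. \tag{2}
$$

This is the quantity $\eta_l(-u,\tau)$ of Komodromos et al. (2024). The case $l=\infty$ is the exact Gaussian ELBO.

The predictive probability is $\hat p(y\mid x)=\mathbb E_q\,s(yf(x))$. For a new observation $(X,Y)$ we study

$$
R=\mathbb E_{X,Y}\big[1-\hat p(Y\mid X)\big],\qquad \bar\tau^2=\frac1n\sum_{i=1}^n\tau_i^2 .
$$

For noise-free labels, $R$ is the $L^1$ error of the predicted class probability. The test log loss is at least $R$, and the misclassification probability of $\operatorname{sign}\vartheta$ is at most $2R$.

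### 2.2 A New Identity

Let $K$ be the Gram matrix of the vectors $\phi(x_i)$, and let $Q$ be that of their projections on $U$. Define the increasing function

$$
\operatorname{df}(t)=\operatorname{tr}\big[tQ(I+tQ)^{-1}\big]+t\operatorname{tr}(K-Q).
$$

The following result is proved in Section A.1 of the Appendix.

**Theorem 2.1.** *Take any $n\ge3$ observations, any inducing points and any kernel with $k(x,x)=1$. At every stationary point of the VI–PG objective in $(\sigma,\mu,\Sigma)$ with $\sigma>0$,*

$$
\sum_{i=1}^n\xi_i\,s(-\xi_i)=\frac12\sum_{i=1}^n(\xi_i-u_i). \tag{3}
$$

*Moreover, if $N_*>0$ solves $N_*=\operatorname{df}(1/(8N_*))$, then*

$$
\sum_{i=1}^n\min_y\hat p(y\mid x_i)\ \ge\ \frac{N_*}{2\log n}-2. \tag{4}
$$

The right side of (4) does not involve the labels. To see why such a floor appears, note that (1) is the expected loss under the law on $\{-\xi,\xi\}$ with mean $u$. The bound therefore treats posterior variance as if the label were flipped with probability $(\xi-u)/(2\xi)$. By (3), learning the amplitude matches the fitted error probabilities $s(-\xi_i)$ to these fictitious flip rates, in a weighted average.

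The same two-point law shows that no quadratic upper bound on $\ell$ has a smaller expectation than (1). See Anceschi et al. (2024) for the optimality of the Jaakkola–Jordan bound among quadratics.

## 3. Applications to Classification

Covariates now lie in $[0,1]^D$. The kernel is $k_\lambda(x,x')=k_0((x-x')/\lambda)$, where $k_0(0)=1$ and the division is coordinatewise. The lengthscales range over $\Lambda=[\lambda_-,\lambda_+]^D$, with $0<\lambda_-\le\lambda_+<\infty$. We consider two models.

- **Full model.** The kernel $k_0$ is Matérn with smoothness $\nu>0$, and every $x_i$ is an inducing point. Set $\gamma=D/(2\nu+D)$.
- **Sparse model.** The kernel $k_0$ is Matérn or squared exponential. There are at most $M$ inducing points, with $M$ fixed and locations learned in $\mathbb R^D$. Set $\gamma=1$.

A *fit* is a choice of $\sigma>0$, $\lambda$, inducing points and $q$ for which $\mathcal L$ is at most twice its infimum. For VI–PG we also require stationarity in $(\sigma,\mu,\Sigma)$. Every global minimizer is a fit.

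The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the model and on the fixed distribution $P$ below. In particular, they do not depend on $n$ or $l$. *With high probability* means with probability $1-O(1/n)$, simultaneously for all fits.

### 3.1 Separated Classes

Put

$$
r_n=(n\log n)^{-1/(1+\gamma)},\qquad d_n=(n\log n)^{\gamma/(1+\gamma)}.
$$

**Assumption S.** The observations are i.i.d. from $(1-\pi_n)P+\pi_nP_n'$, where $P'_n$ is arbitrary and $0\le\pi_n\le r_n$. The fixed law $P$ satisfies the following conditions.

1. The supports $S_+$ and $S_-$ of its two classes are disjoint. One of them may be empty.
2. Its covariate law dominates a positive multiple of Lebesgue measure on some cube.
3. In the sparse model, some $g=\sum_{j\le M}a_jk_\lambda(z_j,\cdot)$ with $\lambda\in\Lambda$ satisfies $yg\ge1$ on $S_y$ for $y=\pm1$.

Both kernels are universal, so the third condition holds for all sufficiently large $M$. In the full model, $g$ denotes any such separator, with any finite number of terms. The noise-free case is $\pi_n=0$.

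**Theorem 3.1.** *Under Assumption S, with high probability every VI–PG fit satisfies*

$$
R\asymp r_n,\qquad 
\sigma^2\asymp\frac{\log^2 n}{d_n},\qquad 
\|\vartheta\|\asymp\log n,\qquad 
\bar\tau^2\asymp r_n\log^2n .
$$

*Moreover, $y\vartheta(x)\ge0.3\log n$ whenever $\operatorname{dist}(x,S_y)\le\delta$, where $\delta>0$ depends only on $P$ and the model.*

**Theorem 3.2.** *Under Assumption S, let $n'$ be the number of observations drawn from $P_n'$. With high probability every VI–PER fit, at every level $1\le l\le\infty$, satisfies*

$$
R\lesssim\frac{(1+n')\log n}{n}.
$$

*If $\pi_n=0$, it also satisfies*

$$
\sigma^2\gtrsim(\log n)^{2-\gamma},\qquad 
\bar\tau^2\gtrsim\frac{\|\vartheta\|^2}{\log n}\gtrsim\log n. \tag{5}
$$

The proofs are in Sections A.3 and A.4. When $\pi_n=0$, VI–PG classifies perfectly, so the AUC cannot reveal a problem. However, its probabilities converge polynomially more slowly than those of VI–PER. Its credible intervals are also polynomially narrower, both absolutely and relative to $\|\vartheta\|$.

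In the full model, $r_n=(n\log n)^{-2\alpha/(2\alpha+D)}$ with $\alpha=\nu+D/2$. This is the classical exponent for squared error in *noisy regression* with smoothness $\alpha$. Szabó et al. (2013) study learned amplitudes in the corresponding white noise model.

Exact Bayesian inference agrees with VI–PER here. The next two corollaries are proved in Section A.5.

**Corollary 3.3.** *Let Assumption S hold with $\pi_n=0$, and let $Z(\sigma,\lambda)$ be the exact marginal likelihood. With high probability, $\inf(-\log Z)\lesssim(\log n)^\gamma$, whereas $-\log Z\gtrsim d_n$ at the hyperparameters of every VI–PG fit. In the full model, the mean and variance of the exact posterior satisfy (5) whenever $-\log Z(\sigma,\lambda)$ is at most twice its infimum.*

### 3.2 Rare Events and Small Clusters

Suppose that $P$ has one class and that events of the other class occur with probability $\pi_n=o(r_n)$. By Theorem 3.1, VI–PG predicts an event rate of order $r_n$, however small the true rate is. It can also overlook a cluster that is cleanly separated from the other class.

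**Corollary 3.4.** *In Assumption S take $\pi_n=r_n$ and a fixed $P'_n=P'$ with label $-1$, supported within distance $\delta$ of $S_+$. Suppose that $(P+P')/2$ also satisfies conditions 1–3. With high probability, every VI–PG fit misclassifies the whole support of $P'$, and so has misclassification probability at least $r_n$. For every VI–PER fit this probability is $O(\log n/n)$, with a constant that may depend on $P'$.*

For an example, let $S_-$ be empty, let $S_+$ be a ball inside the open unit cube, and place $P'$ on a small ball just outside $S_+$. Any $M\ge2$ suffices, because the difference of two isotropic kernel sections changes sign exactly on a hyperplane. In the sparse model the overlooked cluster contains of order $\sqrt{n/\log n}$ correctly labelled training points.

### 3.3 Touching Classes

The gap between the methods does not depend on a gap between the classes.

**Assumption T.** The observations are i.i.d. from $P$, under which $X$ has a density on $[0,1]^D$ bounded above and away from zero, and $Y=\operatorname{sign}g(X)$. Here $g\in C_c^\infty(\mathbb R^D)$ takes both signs on the cube. Its zero set $\Gamma$ in the cube meets $O(2^{j(D-1)})$ dyadic cubes of side $2^{-j}$, and $|g(x)|\gtrsim\operatorname{dist}(x,\Gamma)$ on the cube.

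A smooth closed hypersurface inside the cube is an example. Define $\varrho(a)=(2\nu+a)/(2\nu+3a)$, which is strictly decreasing with $\varrho(0)=1$.

**Theorem 3.5.** *Consider the full model with $\nu>1$ under Assumption T. With high probability every VI–PG fit satisfies*

$$
\frac{n^{-\varrho(D)}}{\log n}\lesssim R\lesssim n^{-\varrho(D)}\log n .
$$

*With high probability every VI–PER fit satisfies $R\lesssim n^{-\varrho(D-1)}$ if $D\ge2$, and $R\lesssim\log n/n$ if $D=1$.*

The proof in Section A.6 explains the lost dimension. VI–PER needs to reduce the prior variance only near the decision boundary, whereas VI–PG is charged for variance throughout the domain.

### 3.4 Fixed Amplitude

Fixing $\sigma$ prevents its collapse, but the latent mean then grows too quickly. The proof is in Section A.7.

**Proposition 3.6.** *Let Assumption S hold with $\pi_n=0$, and define fits with $\sigma=1$ held fixed. With high probability every VI–PG fit has $\max_i|\vartheta(x_i)|\asymp n^{\gamma/(2+\gamma)}$. The mean of every VI–PER fit, and the exact posterior mean for every $\lambda\in\Lambda$, are uniformly $O(\log n)$.*

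## 4. Discussion

For clean labels and a learned amplitude, the choice of bound determines the exponent of the learning rate. The relevant property is the behaviour of the bound at large margins. There (1) charges about $\tau^2/(4u)$ for variance, while (2) is exponentially small. Accuracy near the origin matters much less: $b_1$ is looser than $b_{\rm PG}$ at $u=\tau=0$, yet it already attains all our VI–PER rates.

The results have limitations. We use a zero prior mean and a compact range of lengthscales. The experiments of Komodromos et al. (2024) include a linear mean, so our theorems give a mechanism for their findings without literally covering them. We prove no separation at a fixed positive noise level, and we do not claim that the VI–PER rates are sharp. The lower bound of Theorem 3.5 concerns probabilities rather than classification error. Finally, Section 3 describes nearly optimal fits and does not show that a particular optimizer finds one.

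## A. Proofs

Throughout, $L=\log n$ and $\phi_i=\phi(x_i)$. From Section A.2 onwards $n$ is sufficiently large, and $c,C$ are positive constants that may change between occurrences.

### A.1 Proof of Theorem 2.1

Put

$$
\omega_i=\frac{\tanh(\xi_i/2)}{2\xi_i},\qquad N=\sum_i\omega_i\tau_i^2 .
$$

Since $z/(1+z)\le\tanh z\le1$, we have $1/(4+2\xi_i)\le\omega_i\le1/(2\xi_i)$. Writing $\tau_i^2=(\xi_i-u_i)(\xi_i+u_i)$ gives

$$
N\le\sum_i(\xi_i-u_i)\le2\mathcal L. \tag{6}
$$

Also $b_{\rm PG}=\log(2\cosh(\xi/2))-u/2$. Its derivatives in $u$ and $\tau^2$ are $\omega u-1/2$ and $\omega/2$.

Let $\Pi$ be the projection on $U$. Stationarity in $\Sigma$ gives $\Sigma=(I+G)^{-1}$, where $G=\sigma^2\sum_i\omega_i\,\Pi\phi_i\otimes\Pi\phi_i$. Hence $\tau(x)\le\sigma$ for all $x$, and

$$
N=\operatorname{tr}[G(I+G)^{-1}]+\sigma^2\sum_i\omega_i(K-Q)_{ii}\ \ge\ \operatorname{df}\big(\sigma^2\min_i\omega_i\big). \tag{7}
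$$

Stationarity under rescaling of $\sigma$, and under rescaling of $\mu$, gives respectively

$$
\sum_i(\omega_i\xi_i^2-u_i/2)=0,\qquad 
\|\mu\|^2+\sum_i(\omega_iu_i^2-u_i/2)=0 .
$$

The first equation is (3), because $\omega_i\xi_i^2=\xi_i/2-\xi_is(-\xi_i)$. Subtracting the two equations gives $\|\mu\|^2=N$, that is,

$$
\|\vartheta\|^2=\sigma^2N. \tag{8}
$$

Suppose that $\|\vartheta\|\ge1$ and let $\bar N\ge\max(N,1)$. Since $\xi_i\le\|\vartheta\|+\sigma$,

$$
\sigma^2\min_i\omega_i\ge\frac{\sigma^2}{4+2\|\vartheta\|+2\sigma}.
$$

The right side increases in $\sigma$, and $\sigma\ge\|\vartheta\|/\sqrt{\bar N}$ by (8). Thus (7) yields

$$
N\ge\operatorname{df}\big(\|\vartheta\|/(8\bar N)\big). \tag{9}
$$

It remains to prove (4). The formula $s(a+z)+s(a-z)=1+\sinh a/(\cosh a+\cosh z)$ implies

$$
\min_y\hat p(y\mid x_i)\ge s(-|u_i|)\ge s(-\xi_i).
$$

If $\|\vartheta\|<1$, the sum in (4) is at least $n/4$. This suffices, because $\operatorname{df}(t)\le nt$ gives $N_*\le\sqrt{n/8}$.

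Otherwise apply (9) with $\bar N=N+1$. It gives $N+1\ge\operatorname{df}(1/(8(N+1)))$, so $N+1\ge N_*$. Since $\xi s(-\xi)\le Ls(-\xi)+L/n$ for all $\xi\ge0$, (3) and (6) give

$$
\frac{N_*-1}{2}\le\sum_i\xi_is(-\xi_i)\le L\sum_is(-\xi_i)+L .
$$

This proves (4). ∎

### A.2 Auxiliary Results

Take $\mathcal H$ to be the reproducing kernel Hilbert space of $k_0$ on $\mathbb R^D$, and write $\phi_\lambda(x)=\phi_0(x/\lambda)$. For some $\zeta>0$,

$$
\|\phi_0(x)-\phi_0(x')\|\lesssim|x-x'|^\zeta, \tag{10}
$$

and one may take $\zeta=1$ when $\nu>1$. The Matérn spectral density is of order $(1+|w|^2)^{-\nu-D/2}$, uniformly over $\Lambda$. For a given $\lambda$ we identify $g\in\mathcal H$ with the function $\langle g,\phi_\lambda(\cdot)\rangle$.

In the full model we may bound $\inf\mathcal L$ using any $N(\mu,\Sigma)$ with $\mu\in\mathcal H$ and $\Sigma-I$ of finite rank. Indeed, keeping its marginal on $U$ and restoring the prior on $U^\perp$ preserves every $(u_i,\tau_i)$ and does not increase the divergence.

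**Lemma A.1.** *Fix a Matérn kernel. Suppose that $\Gamma\subset[0,1]^D$ meets $O(2^{ja})$ dyadic cubes of side $2^{-j}$, where $a>0$. For every $d\ge1$ there is $\Sigma\preceq I$, with $\Sigma-I$ of finite rank, such that*

$$
\mathrm{KL}(N(0,\Sigma))\lesssim d,\qquad 
\sup_{x\in\Gamma}\langle\phi(x),\Sigma\phi(x)\rangle\lesssim d^{-2\nu/a}.
$$

*Proof.* We start with the Fourier interpolation estimate of Wu & Schaback (1993). On a cube of side $h$, take a tensor grid $\{z_m\}$ for polynomial interpolation of degree $p=\lceil\nu\rceil$, with Lagrange weights $a_m(x)$. These weights are bounded on the cube, uniformly in $h$. Taylor's theorem gives

$$
\Big|e^{iw\cdot x}-\sum_ma_m(x)e^{iw\cdot z_m}\Big|\lesssim\min\{1,(h|w|)^{p+1}\}.
$$

Integrating the square against the spectral density gives $\|\phi(x)-\sum_ma_m(x)\phi(z_m)\|^2\lesssim h^{2\nu}$.

Let $\Pi_j$ project on the span of the node features of all dyadic cubes of levels $0,\dots,j$ that meet $\Gamma$, and set $\Pi_{-1}=0$. Then $\operatorname{rank}\Pi_j\lesssim2^{ja}$, and $\|(I-\Pi_j)\phi(x)\|^2\lesssim2^{-2\nu j}$ on $\Gamma$. Choose $J\ge 0$ with $2^{Ja}\asymp d$ and set

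$$
\Sigma=I-\Pi_J+\sum_{j=0}^J2^{-4\nu(J-j)}(\Pi_j-\Pi_{j-1}).
$$

The variance on $\Gamma$ is at most $C\sum_{j\le J}2^{-4\nu(J-j)}2^{-2\nu j}\lesssim2^{-2\nu J}$. The divergence is at most $-\frac12\log\det\Sigma\lesssim\sum_{j\le J}2^{ja}(J-j)\lesssim2^{Ja}$. ∎

In either model, for each $d\ge1$ we therefore have a covariance $\Sigma_d\preceq I$ with

$$
\mathrm{KL}(N(0,\Sigma_d))\lesssim d,\qquad 
\sup_{x\in[0,1]^D}\langle\phi(x),\Sigma_d\phi(x)\rangle\lesssim d^{1-1/\gamma}. \tag{11}
$$

In the full model take $a=D$ in the lemma. In the sparse model take $\Sigma_d=I$.

**Lemma A.2.** *Under Assumption S or T, the following hold with high probability, uniformly over lengthscales and inducing points. In the full model, the $j$th largest eigenvalue of $K$ satisfies $\kappa_j\gtrsim nj^{-1/\gamma}$ for $j\le n^{3/4}$. In the sparse model, $\operatorname{tr}(K-Q)\gtrsim n$. In both models,*

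$$
\operatorname{df}(t/n)\gtrsim\min\{t^\gamma,n^{3/4}\}\qquad(t\ge1). \tag{12}
$$

*Proof.* Work in a cube on which the covariate law dominates a fixed multiple of Lebesgue measure.

For the full model, divide this cube into $\lceil j^{1/D}\rceil^D$ cells of side $h\asymp j^{-1/D}$. By Chernoff's inequality and a union bound, the central half of every cell contains at least $cn/j$ observations, simultaneously for all $j\le n^{3/4}$. In each cell place a rescaled copy of a fixed smooth bump that equals one on the central half. Let $f_a$ be the combination of these bumps with coefficient vector $a$.

For an integer $p\ge\nu+D/2$,

$$
(1+|w|^2)^{\nu+D/2}\le h^{-2\nu-D}(1+h^2|w|^2)^p .
$$

Plancherel's theorem and the disjointness of the supports give $\|f_a\|^2\lesssim h^{-2\nu}|a|^2$. On the other hand, $\sum_if_a(x_i)^2\gtrsim(n/j)|a|^2$. The min–max principle, applied to $\sum_i\phi_i\otimes\phi_i$, gives $\kappa_j\gtrsim nj^{-1-2\nu/D}=nj^{-1/\gamma}$. Taking $j=\lfloor\min(t^\gamma,n^{3/4})\rfloor$ proves (12).

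For the sparse model, the kernel is continuous and strictly positive definite, and $\Lambda$ is compact. There are thus $M+1$ disjoint balls in the cube such that any choice of one point per ball has Gram matrix at least $cI$, for all $\lambda$. Since $\dim U\le M$, some combination of the corresponding features, with a unit coefficient vector, is orthogonal to $U$. By Cauchy–Schwarz, the squared distances of these features from $U$ sum to at least $c$. With high probability the sample contains $cn$ disjoint such tuples. Hence $\operatorname{tr}(K-Q)\gtrsim n$, which implies (12). ∎

Consider a stationary point of VI–PG with $\|\vartheta\|\ge1$ and $\mathcal L\le d$, where $1\le d\le n^{0.7}$. Combine (6), (12) and (9) with $\bar N=2d$. The second term of the minimum in (12) is excluded because $N\le2n^{0.7}$, so

$$
(n\|\vartheta\|/d)^\gamma\lesssim N\le2d. \tag{13}
$$

The last lemma is a PAC-Bayes bound in the manner of Seeger (2002), Langford & Shawe-Taylor (2002) and Catoni (2007), made uniform over the hyperparameters. Let $\hat R=n^{-1}\sum_i(1-\hat p(y_i\mid x_i))$.

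**Lemma A.3.** *For i.i.d. observations from any law on $[0,1]^D\times\{-1,1\}$, with probability at least $1-1/n$,*

$$
R\lesssim\hat R+\frac{\mathrm{KL}(q)+L}{n},\qquad 
\hat R\lesssim R+\frac{\mathrm{KL}(q)+L}{n},
$$

*for all $\sigma>0$, $\lambda\in\Lambda$ and $q=N(\mu,\Sigma)$ with $\Sigma-I$ of finite rank. In particular, for either method,*

$$
R\lesssim(\mathcal L+L)/n. \tag{14}
$$

*Proof.* Let $h(t)=\min\{1,2s(-t)\}$. It lies between $s(-t)$ and $2s(-t)$, and $h(\sigma t)$ is nonincreasing in $\sigma$.

Fix $\lambda$ and a continuous sample path of $x\mapsto W(\phi_\lambda(x))$. Let $r(\sigma)$ and $\hat r(\sigma)$ be the population and sample means of $h(\sigma YW(\phi_\lambda(X)))$. Both extend continuously and monotonically to $[0,\infty]$. Since $0\le h\le1$, taking expectations over the sample gives

$$
\mathbb Ee^{n(r/2-\hat r)}\le1,\qquad \mathbb Ee^{n(\hat r-2r)}\le1 .
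$$

Split $[0,\infty]$ into at most $n$ intervals on each of which $r$ varies by at most $1/n$. Comparison with the endpoints shows that

$$
\Xi=\sup_\sigma\exp\big(n\max\{r/2-\hat r,\ \hat r-2r\}\big)
$$

has expectation at most $10n$.

For $j\ge1$, let $\Lambda_j$ be an $e^{-j}$-net of $\Lambda$ of size $O(e^{Dj})$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-1/n$ the prior mean of $\Xi$ is at most $10n^22^j|\Lambda_j|$ for all $j$ and all $\lambda\in\Lambda_j$. The Donsker–Varadhan inequality then gives both claims on $\Lambda_j$, with $\mathrm{KL}(q)+L+j$ in the numerator.

Now let $\lambda$ be arbitrary and put $H=e^{\mathrm{KL}(q)+1/2}$. The formula for the divergence gives $\|\mu\|\le H$ and $H^{-2}I\preceq\Sigma\preceq H^2I$. Keep $q$ fixed and move $\lambda$ to a nearest point of $\Lambda_j$. By (10), the mean and standard deviation of $W(\phi_\lambda(x))$ change by $O(He^{-\zeta j})$, and the standard deviation is at least $1/H$. The law therefore changes by $O(H^2e^{-\zeta j})$ in total variation. This is at most $1/n$ for some $j\lesssim\mathrm{KL}(q)+L$, which proves both claims.

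Finally, $s(-t)\le\ell(t)$ gives $n\hat R+\mathrm{KL}(q)\le\mathcal L$, and (14) follows. ∎

### A.3 Proof of Theorem 3.1

We use the relations

$$
nL=d_n^{1+1/\gamma},\qquad nr_n=d_n/L,\qquad d_n\le\sqrt{nL}.
$$

With high probability, the number $n'$ of observations from $P_n'$ is at most $2d_n/L$. Call the other observations clean.

**Step 1: the objective.** Take $\sigma=L/\sqrt{d_n}$, $\mu=\sqrt{d_n}\,g$ and $\Sigma=\Sigma_{d_n}$. By (11), $\mathrm{KL}(q)\lesssim d_n$ and $\tau_i^2\lesssim L^2d_n^{-1/\gamma}$. A clean observation has $u_i\ge L$, so it costs at most

$$
e^{-L}+\frac{\tau_i^2}{4L}\lesssim\frac{d_n}{n}.
$$

Every other observation costs $O(L)$. Hence every fit has $\mathcal L\lesssim d_n$.

Fits exist. Fix nearly optimal lengthscales and inducing points. The divergence confines $q$ to a compact set. On this set the objective tends to infinity as $\sigma\to\infty$, and its limit at $\sigma=0$ is at least $n\log2$. It therefore has an interior minimizer.

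**Step 2: the amplitude.** At a fit, $\sum_i\ell(u_i)\lesssim d_n$. Consequently, for each fixed $c>0$ and large $n$,

$$
\text{every set of at least } cn \text{ observations contains one with } u_i\ge0.4L. \tag{15}
$$

In particular $\|\vartheta\|\ge0.4L$. Now (13), with $d=Cd_n$, reads

$$
(\|\vartheta\|/L)^\gamma d_n\lesssim N\lesssim d_n .
$$

Thus $\|\vartheta\|\asymp L$ and $N\asymp d_n$. By (8), $\sigma^2\asymp L^2/d_n$. It follows that $\tau(x)\le1$ for all $x$, and that $\xi_i\lesssim L$ for all $i$.

**Step 3: the margin.** By (10) and Step 2, there is a constant $\delta>0$ such that $|\vartheta(x)-\vartheta(x')|\le0.1L$ whenever $|x-x'|\le3\delta$. Cover $S_y$ by finitely many open balls of radius $\delta$ centred in $S_y$. With high probability each ball contains $cn$ observations with label $y$. By (15), one of these has $u_i\ge0.4L$. Hence $y\vartheta\ge0.3L$ within distance $\delta$ of $S_y$.

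**Step 4: the variances.** For clean observations $\xi_i\asymp L$, so $\omega_i\asymp1/L$. For all observations $\omega_i\gtrsim1/L$, so $\sum_i\tau_i^2\lesssim LN\lesssim Ld_n$.

For the lower bound in the sparse model, Lemma A.2 gives

$$
\sum_i\tau_i^2\ge\sigma^2\operatorname{tr}(K-Q)\gtrsim\frac{nL^2}{d_n}=Ld_n .
$$

In the full model, $\Sigma^{-1}\succeq I+\sigma^2\omega_i\phi_i\otimes\phi_i$ gives $\omega_i\tau_i^2\le1$. The observations from $P'_n$ therefore contribute at most $n'=o(d_n)$ to $N$. The clean ones contribute $\asymp d_n$, and again $\sum_i\tau_i^2\gtrsim Ld_n$. In both models $\bar\tau^2\asymp Ld_n/n=r_nL^2$.

**Step 5: the risk.** By (3), (6) and Step 2, $\sum_i\xi_is(-\xi_i)\asymp d_n$. Since $u_i\le\xi_i\lesssim L$, this gives $\sum_is(-u_i)\gtrsim d_n/L$.

Clean observations satisfy $\xi_i\gtrsim L$ and $\xi_i-u_i\le\tau_i\le1$. They therefore contribute $O(d_n/L)$ to $\sum_is(-u_i)$, and the others contribute at most $n'$. Hence

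$$
\frac1n\sum_is(-u_i)\asymp r_n .
$$

Because $\log s$ is 1-Lipschitz, $\mathbb Es(-T)\asymp s(-u)$ for $T\sim N(u,\tau^2)$, uniformly over $u\in\mathbb R$ and $\tau\le1$. Apply Lemma A.3 with amplitude one to $N(\sigma\mu,I)$, whose divergence is $\|\vartheta\|^2/2\lesssim L^2$. As $L^2/n=o(r_n)$, we obtain $\mathbb Es(-Y\vartheta(X))\asymp r_n$. The fit itself has $\tau\le1$, so $R\asymp r_n$. ∎

### A.4 Proof of Theorem 3.2

The alternating series in (2) gives $b_l\le\mathbb E[(-T)_++e^{-|T|}]$ for every $l$. The integrand is at most $e^{-T}$ and at most $1+|T|$, so

$$
b_l(u,\tau)\le\min\{e^{-u+\tau^2/2},\ 1+|u|+\tau\}. \tag{16}
$$

Take $\Sigma=\Sigma_d$ with $d=L^\gamma$, and let $\varepsilon^2=CL^{\gamma-1}$ be the variance bound in (11). Set $\mu=\varepsilon\sqrt{2L}\,g$ and $\sigma=\sqrt{2L}/\varepsilon$. Then $\mathrm{KL}(q)\lesssim L^\gamma$ and $\tau_i^2\le2L$. Clean observations have $u_i\ge2L$, so by (16) each costs at most $1/n$. The others cost $O(L)$ each. Thus every fit has

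$$
\mathcal L\lesssim L^\gamma+n'L, \tag{17}
$$

and (14) gives the risk bound.

Now let $\pi_n=0$. Then

$$
\sum_i\ell(u_i)+\mathrm{KL}(q)\lesssim L^\gamma. \tag{18}
$$

The first term forces $\|\vartheta\|\gtrsim L$, and the second gives $\|\mu\|^2\lesssim L^\gamma$. Hence $\sigma^2\gtrsim\|\vartheta\|^2L^{-\gamma}\gtrsim L^{2-\gamma}$.

To finish the proof of (5), it suffices to show $\bar\tau^2\gtrsim\sigma^2L^{\gamma-1}$. In the sparse model this follows from $\operatorname{tr}(K-Q)\gtrsim n$. In the full model, (18) implies that at most $J=\lceil CL^\gamma\rceil$ eigenvalues of $\Sigma$ are below $1/2$. Lemma A.2 then gives

$$
\sum_i\tau_i^2\ge\frac{\sigma^2}{2}\sum_{j>J}\kappa_j
\ge\frac{\sigma^2}{2}J\kappa_{2J}
\gtrsim n\sigma^2L^{\gamma-1}.\qquad∎
$$

### A.5 Proofs of Corollaries 3.3 and 3.4

Since $-\log Z\le\mathcal L$, (17) gives $\inf(-\log Z)\lesssim L^\gamma$.

Let $\tilde q$ be the Gaussian with the mean and covariance of the exact posterior, and let $\tilde\vartheta$ be its mean function. The quantity $-\log Z$ is the posterior expected loss plus the divergence of the posterior from the prior. The loss is convex, and Gaussians maximize entropy for a given covariance. Hence

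$$
-\log Z\ \ge\ \sum_i\ell(y_i\tilde\vartheta(x_i))+\mathrm{KL}(\tilde q). \tag{19}
$$

If $\|\tilde\vartheta\|\le L/4$, the first term is at least $n^{3/4}/2$. Otherwise the second is at least $L^2/(32\sigma^2)$. At the amplitude of a VI–PG fit, both are $\gtrsim d_n$.

At nearly optimal hyperparameters, (19) shows that $\tilde q$ satisfies (18). The proof of (5) in the full model used only (18) and Lemma A.2, so Corollary 3.3 follows.

In Corollary 3.4, the claim for VI–PG is the margin statement of Theorem 3.1. For VI–PER, repeat the construction leading to (17) with a separator for $(P+P')/2$. Every observation then costs at most $1/n$, so (14) gives $2R\lesssim L/n$. ∎

### A.6 Proof of Theorem 3.5

Assumption T gives $P(|g(X)|\le t)\lesssim t$, and hence $\mathbb Ee^{-a|g(X)|}\lesssim1/a$ for $a>0$. We also use Bernstein's inequality: a sum of $n$ independent variables in $[0,C]$ is, with high probability, at most a constant times its mean plus $CL$.

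**Upper bound for VI–PG.** Put $d=(n^2L)^{\gamma/(1+2\gamma)}$. Take $\Sigma=\Sigma_d$, $\mu=\sqrt d\,g$ and $\sigma^2=d^{1/\gamma-1}/L$. Then $\tau_i\le\tau_0:=C/\sqrt L$ and $u_i=B|g(x_i)|$, where

$$
B=d^{1/(2\gamma)}/\sqrt L=n/d .
$$

An observation costs at most $e^{-B|g|}+\min\{\tau_0,\tau_0^2/(B|g|)\}$. The mean of this bound is at most

$$
\frac CB+\int_0^{\tau_0}\min\Big\{1,\frac{C\tau_0^2}{Bt}\Big\}\,dt
\lesssim\frac{1+\tau_0^2L}{B}\lesssim\frac dn .
$$

Thus every fit has $\mathcal L\lesssim d$, and fits exist as in Section A.3. By (14), $R\lesssim d/n$.

**Lower bound for VI–PG.** By (13), every fit has

$$
\|\vartheta\|\lesssim\max\{1,d^{1+1/\gamma}/n\}=nL/d .
$$

As $\nu>1$, the function $\vartheta$ is Lipschitz with constant $A=CnL/d$.

Choose two balls of equal radius inside the cube, one in each class. Consider the segment between their centres and its orthogonal translates by at most half the radius. If $\vartheta$ vanishes on such a segment, then $|\vartheta|\le1$ on a piece of length at least $1/A$. Otherwise $\vartheta$ has constant sign on the segment, and this sign is wrong on an end piece of fixed length.

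Integrating over the segments gives $P(Y\vartheta(X)\le1)\gtrsim1/A$. On this event $1-\hat p(Y\mid X)\ge s(-1)/2$, so $R\gtrsim d/(nL)$. Both bounds in the theorem follow, because $1/(1+2\gamma)=\varrho(D)$.

**Upper bound for VI–PER.** For $u\ge0$, splitting at $T=u/2$ and using Gaussian tail bounds gives

$$
b_l(u,\tau)\le e^{-u/2}+(1+\tau)e^{-u^2/(8\tau^2)}. \tag{20}
$$

We choose a covariance $\Sigma\preceq I$ with divergence $O(m)$ and standard deviation $O(\varepsilon)$ on $\Gamma$, where $m$ and $\varepsilon$ are as follows.

- If $D\ge2$, let $m=n^{1-\varrho(D-1)}$ and $\varepsilon=m^{-\nu/(D-1)}=m^{3/2}/n$. Apply Lemma A.1 with $a=D-1$.
- If $D=1$, the set $\Gamma$ is finite. Let $\varepsilon=1/n$ and $m=C_0L$ for a large constant $C_0$. Let $\Sigma$ be $\varepsilon^2I$ on the span of $\phi(\Gamma)$ and the identity on its orthogonal complement.

Take $\mu=\sqrt m\,g$ and $\sigma=1/\varepsilon$, and write $z=|g(x)|/\varepsilon\lesssim n$. Then $u=\sqrt m\,z$. By (10) and Assumption T,

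$$
\tau(x)\lesssim\frac{\varepsilon+\operatorname{dist}(x,\Gamma)}{\varepsilon}\lesssim1+z .
$$

Applying (20) separately for $z\le1$ and $z>1$ gives

$$
b_l\lesssim e^{-c\sqrt m\,z}+ne^{-cm}.
$$

The second term is at most $1/n$. The first has mean $O(\varepsilon/\sqrt m)=O(m/n)$. Thus every fit has $\mathcal L\lesssim m$, and (14) gives $R\lesssim m/n$. ∎

### A.7 Proof of Proposition 3.6

Let $B=n^{\gamma/(2+\gamma)}$, so that $B^{2/\gamma}=n/B$. With $\mu=Bg$ and $\Sigma=\Sigma_{B^2}$, the VI–PG objective is at most

$$
CB^2+ne^{-B}+CnB^{1-2/\gamma}\lesssim B^2 .
$$

Every fit therefore has $\|\vartheta\|\lesssim B$.

Inequalities (6) and (7) do not use stationarity in $\sigma$. They give $\operatorname{df}(\min_i\omega_i)\lesssim B^2\le n^{2/3}$. By (12), $n\min_i\omega_i\lesssim B^{2/\gamma}=n/B$, and hence $\max_i\xi_i\gtrsim B$. Since $\tau_i\le1$, this gives $\max_i|\vartheta(x_i)|\gtrsim B$.

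For VI–PER, the choice $\mu=Lg$, $\Sigma=I$ and (16) give $\mathcal L\lesssim L^2$. Hence every fit has $\|\vartheta\|\lesssim L$.

Finally, universality, (10) and the compactness of $\Lambda$ provide a separator of uniformly bounded norm for every $\lambda$. The same choice then gives $-\log Z(1,\lambda)\lesssim L^2$, and (19) bounds the exact posterior mean by $O(L)$. ∎
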